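\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Multiple-Function Approximated Coded Computing: The Worst-Case Error-Exponent Region for Analytic Functions on Large Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-function coded computing evaluates $L$ functions, the $\ell$-th on its own $K_\ell$ data blocks, in one round with $N$ workers, any $s$ of which may straggle. For non-polynomial functions, the known error bounds do not decay when $s$ is a constant fraction of $N$. We determine the worst-case trade-off among the $L$ accuracies on large batches, for black-box functions that are bounded and analytic on a ball $\rho>1$ times as large as the ball containing the data. For every norm and all positive integers $d_i$ with $\sum_i d_i=N-s$, we construct a real linear scheme with error $O(\rho^{-d_i})$ on block $i$. The constant depends only on $\rho$, and responses accurate to $O(N\log N)$ bits suffice. For the $\ell_1$ norm, in dimension at least the number of blocks, we prove an asymptotically matching converse for all deterministic schemes, including nonlinear ones. In that setting, for any fixed positive straggler fraction, the set of error exponents per response $(E_1,\ldots,E_L)$ achievable as $N\to\infty$ is the simplex $\sum_\ell K_\ell E_\ell\le\ln\rho$, up to a dilation factor that tends to one as $\min_\ell K_\ell\to\infty$. For polynomial functions and sufficiently many stragglers, we also prove that the product masks of Kim, Kruglik and Kiah attain the optimal threshold for exact recovery, and we determine within a factor of two the threshold for arbitrarily small error in exact real arithmetic. The second threshold can be about the square root of the first.
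\end{abstract}

\section{Introduction}
\label{sec:intro}

Coded computing adds redundancy to a distributed computation so that the master need not wait for slow workers, or stragglers~\cite{lee}. For a single polynomial, Lagrange coded computing (LCC) has the optimal recovery threshold among linear schemes~\cite{lcc}, and it has an analog version~\cite{alcc}. A non-polynomial function can be replaced by a polynomial surrogate~\cite{cpml}. It can also be evaluated directly on coded data, as in Berrut approximated coded computing (BACC)~\cite{bacc} and its spline-based successors~\cite{bscc,gcc}. For example, general coded computing has mean squared error $O(s^3/N^3)$ with $N$ workers and $s$ worst-case stragglers~\cite{gcc}. The worst-case guarantees in~\cite{bacc,bscc,gcc} require only a few derivatives, but none of them decays when $s$ is proportional to $N$.

Multi-task workloads apply different functions $\psi_1,\ldots,\psi_L$ to different groups of data blocks, of sizes $K_1,\ldots,K_L$. Kim, Kruglik and Kiah~\cite{kkk} showed that several polynomials can be computed in one round if each worker returns a combination of its $L$ evaluations, weighted by product masks. Borah, Kim, Harshan, Kruglik and Kiah~\cite{src} brought this idea to BACC. Their error bound for product masks grows exponentially in $L$ and $K_\ell$. They therefore proposed sums of Berrut basis functions as masks and bounded the mask derivatives polynomially at the encoding points, noting that this does not give a polynomial bound on the error. Their work raises a basic question: how much accuracy can one round deliver to $L$ functions, and how can it be divided among them? We know of no earlier converse for this problem.

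We answer this question, in the worst case and for large groups, when the functions are bounded and analytic on a ball $\rho>1$ times as large as the data ball. Each response is worth $\ln\rho$ nats of accuracy in total, and this total can be divided freely among the outputs. We make three contributions. (i) For every norm, we construct a scheme with error at most $A\rho^{-d_i}$ on block $i$, for any positive integers $d_i$ that sum to $N-s$. The constant $A$ does not depend on $L$, $K_\ell$, $N$ or $s$, and $O(N\log N)$ accurate bits per response suffice (see Sections~\ref{subsec:pole} and~\ref{subsec:ach}). (ii) Our main result is a converse for all deterministic black-box schemes, for the $\ell_1$ norm in dimension at least the number of blocks. For every fixed positive straggler fraction, it shows that the construction attains the whole error-exponent region in the limit of large groups (see Section~\ref{subsec:conv}). (iii) For polynomials of different degrees and sufficiently many stragglers, we find the optimal threshold for exact recovery in the same setting. We also show that, in exact real arithmetic, an arbitrarily small error can lower it by an unbounded factor (see Sections~\ref{subsec:graded} and~\ref{subsec:poly}).

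\section{System Model and Problem Formulation}
\label{sec:model}

A master holds $K\ge2$ data blocks $\X_1,\ldots,\X_K\in\RR^m$, where matrices are regarded as vectors. The set $[K]\triangleq\{1,\ldots,K\}$ is partitioned into nonempty groups $G_1,\ldots,G_L$ with $K_\ell\triangleq|G_\ell|$, and $\ell(i)$ denotes the group containing $i$. The master wants $\psi_{\ell(i)}(\X_i)$ for every $i\in[K]$. Any $s<N$ of its $N$ workers may straggle, and we write $R\triangleq N-s$.

Fix a norm $\|\cdot\|$ on $\CC^m$ and a number $\rho>1$. The data satisfy $\|\X_i\|\le1$. The functions belong to the class $\mathcal H_\rho$ of holomorphic functions on
\[
B_\rho\triangleq\{\mathbf Z\in\CC^m:\|\mathbf Z\|<\rho\}
\]
that are bounded by $1$ in modulus and real at real points. Matrix-valued functions are handled one output entry at a time. For instance, with the maximum norm and any $\rho<\pi/2$, the six test functions of~\cite{src} belong to $\mathcal H_\rho$ after their outputs are rescaled. A \emph{scheme} has three stages.

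\subsubsection{Encoding}
The master chooses a share $\mathbf U_n\in\RR^m\cap B_\rho$ and real mask values $M_{1,n},\ldots,M_{L,n}$ for each worker $n\in[N]$.

\subsubsection{Distribution of Shares and Joint Computation}
Worker $n$ receives its share and returns
\[
y_n=\sum_{\ell=1}^L M_{\ell,n}\,\psi_\ell(\mathbf U_n).
\]

\subsubsection{Reconstruction}
Given a set $\mathcal S\subseteq[N]$ of $R$ workers and their responses, the master outputs estimates $\widehat y_1,\ldots,\widehat y_K$.

All stages are deterministic and may depend on the data in any way. The functions are black boxes, so the master learns about them only through the responses. The constructions of~\cite{src} have this form whenever their shares lie in $B_\rho$. The error on block $i$ is
\[
\eps_i\triangleq\sup\bigl|\widehat y_i-\psi_{\ell(i)}(\X_i)\bigr|,
\]
where the supremum is over the data, the functions and $\mathcal S$.

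Now fix the groups and a straggler fraction $\sigma\in(0,1)$, and let $s=\lfloor\sigma N\rfloor$. A vector $(E_1,\ldots,E_L)\in[0,\infty)^L$ is \emph{achievable} if there are schemes with
\[
\eps_i\le\exp\bigl(-E_{\ell(i)}R+o(N)\bigr),\qquad i\in[K],\quad N\to\infty.
\]
Our question is then: \emph{Which vectors of error exponents are achievable in a single round?}

\begin{remark}
Bounds on finitely many derivatives cannot replace analyticity once $N<K(s+1)$. Surround $K$ distinct data blocks by disjoint balls. One ball contains at most $s$ shares. If those workers straggle, a smooth bump supported in that ball is invisible to the master, so the worst-case error stays above a positive constant independent of $N$.
\end{remark}

\section{Distributed Computing Schemes for Multiple Functions}
\label{sec:schemes}

We first recall the existing approaches. We then give one construction for analytic functions and one for polynomials of different degrees.

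\subsection{Existing Approaches}
\label{subsec:existing}

Replication is exact but requires $N\ge K(s+1)$. Partitioning the workers among the functions requires $N\ge L(s+1)$, and separate computation takes $L$ rounds. The masked schemes of~\cite{kkk,src} avoid these restrictions. They use an encoding function with $\mathbf u(\alpha_i)=\X_i$, and worker $n$ evaluates the joint function
\begin{equation}
\label{eq:joint}
h(z)\triangleq\sum_{\ell=1}^L M_\ell(z)\,\psi_\ell(\mathbf u(z))
\end{equation}
at a point $\beta_n$. In~\cite{kkk}, $\mathbf u$ is the Lagrange interpolant and $M_\ell(z)=\prod_{j\notin G_\ell}(z-\alpha_j)$. In the proposed construction of~\cite{src}, $\mathbf u$ is the Berrut interpolant and $M_\ell$ is the sum of its basis functions over $G_\ell$. Table~\ref{tab:comp} lists the single-round guarantees for non-polynomial functions.

\begin{table}[t]
\centering
\caption{Single-round schemes with $s=\lfloor\sigma N\rfloor$ worst-case stragglers and large $N$.}
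\label{tab:comp}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|l|}
\hline
Scheme & Functions & Evaluations per worker & Error guarantee\\
\hline
Replication & arbitrary & $1$ & none if $\sigma>1/K$\\
Worker-partitioned BACC & $C^2$ & $1$ & none if $\sigma>1/L$\\
Masked BACC~\cite{src} & $C^2$ & $L$ & does not decay with $N$\\
Pole allocation & $\mathcal H_\rho$ & $L$ & $A\rho^{-d_i}$ with $\sum_i d_i=N-s$\\
\hline
\end{tabular}
\end{table}

\subsection{Pole-Allocation Construction for Analytic Functions}
\label{subsec:pole}

We keep the idea of~\cite{src} that each mask is a sum of encoding basis functions, and we change the basis and the decoder. As in cross subspace alignment codes~\cite{csa}, each block has its own pole. The decoder gives the pole of block $i$ multiplicity $d_i$, which determines the accuracy of that block.

Let $d_1,\ldots,d_K$ be positive integers with sum $R$. Put $\rho_0\triangleq\rho^{1-1/(2R)}$ and $\tau\triangleq c/R^2$, where $c>0$ is a small constant depending only on $\rho$. Define radii $\gamma_i>0$, encoding points $\alpha_i$ and evaluation points $\beta_n$ by
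\begin{equation}
\label{eq:radii}
\gamma_i^{d_i}\prod_{j\ne i}|i-j|^{d_j}=\Bigl(\frac{i\tau}{K}\Bigr)^{R},
\qquad \alpha_i\triangleq i+\rho_0\gamma_i,
\qquad \beta_n\triangleq\frac{n\tau}{N}.
\end{equation}
The basis functions
\[
\phi_i(z)\triangleq\frac{\alpha_i-i}{z-i}\prod_{j\ne i}\frac{(z-\alpha_j)(\alpha_i-j)}{(z-j)(\alpha_i-\alpha_j)}
\]
satisfy $\phi_i(\alpha_i)=1$ and $\phi_i(\alpha_j)=0$ for $j\ne i$. We set
\[
\mathbf u(z)\triangleq\sum_{i=1}^K\phi_i(z)\X_i,
\qquad M_\ell(z)\triangleq\sum_{i\in G_\ell}\phi_i(z),
\]
so that the joint function \eqref{eq:joint} satisfies $h(\alpha_i)=\psi_{\ell(i)}(\X_i)$. Worker $n$ receives $\mathbf u(\beta_n)$ and returns $y_n=h(\beta_n)$. With $q(z)\triangleq\prod_{j=1}^K(z-j)^{d_j}$, the master forms the rational interpolant
\begin{equation}
\label{eq:decoder}
r(z)\triangleq\sum_{n\in\mathcal S}y_n\,\frac{q(\beta_n)}{q(z)}\prod_{n'\in\mathcal S\setminus\{n\}}\frac{z-\beta_{n'}}{\beta_n-\beta_{n'}}
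\end{equation}
and outputs $\widehat y_i=r(\alpha_i)$. The encoder and decoder are linear, and their coefficients are real and independent of the data and the norm.

\subsection{Graded Construction for Polynomial Functions}
\label{subsec:graded}

Suppose that $\psi_\ell\in\mathcal H_\rho$ is a polynomial of total degree at most $D_\ell$, where $D_1\ge\cdots\ge D_L\ge1$. Put $T_\ell\triangleq K_1+\cdots+K_\ell$ and $T_0\triangleq0$, and number the blocks so that $G_\ell=\{T_{\ell-1}+1,\ldots,T_\ell\}$. We give the data of low-degree functions such small weights that the high-degree functions barely depend on them. Separating terms by their scale is the idea behind approximate bilinear algorithms~\cite{bini}, and it was applied to coded matrix multiplication in~\cite{jeong}.

For $0<\eta<1$, let
\[
w_1\triangleq1,\qquad w_{\ell+1}\triangleq\eta\,w_\ell^{D_\ell+1},\qquad \mu_\ell\triangleq w_\ell^{-D_\ell-1}.
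\]
In this construction we take $\alpha_i=-i$ and $\beta_n=n$. For $i\le T_\ell$, let $b_{\ell,i}(z)\triangleq w_{\ell(i)}\prod_{j\le T_\ell,\,j\ne i}(z-\alpha_j)$, and define
\[
Q_\ell\triangleq\sum_{i\le T_\ell}b_{\ell,i},\qquad
\mathbf u_\ell\triangleq\frac1{Q_\ell}\sum_{i\le T_\ell}b_{\ell,i}\X_i,\qquad
M_\ell(z)\triangleq\mu_\ell\,Q_\ell(z)^{D_\ell}\prod_{j\le T_{\ell-1}}(z-\alpha_j).
\]
Worker $n$ receives $\mathbf u_L(\beta_n)$, which is a convex combination of the data, and uses the mask values $M_\ell(\beta_n)$. The master interpolates the responses by a polynomial $r$ of degree less than $R$ and outputs $\widehat y_i=r(\alpha_i)/M_{\ell(i)}(\alpha_i)$.

\section{Theoretical Analysis}
\label{sec:analysis}

We now state the error bound, the converse and the recovery thresholds. The longer proofs are in the Appendix.

\subsection{Approximation Error of the Pole-Allocation Construction}
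\label{subsec:ach}

\begin{theorem}
\label{thm:ach}
For every $\rho>1$, there are constants $c,A>0$, depending only on $\rho$, with the following property. For every norm, every choice of groups, all $N$ and $s$, and all positive integers $d_1,\ldots,d_K$ with sum $R=N-s$, the pole-allocation construction has its shares in $B_\rho$ and satisfies
\[
\eps_i\le A\rho^{-d_i},\qquad i\in[K].
\]
If each response is perturbed by at most $\xi$, then each estimate changes by at most $N^{AR}\xi$.
\end{theorem}

In particular, for $R\ge K$, all outputs can be computed with error at most $A\rho^{-\lfloor R/K\rfloor}$, whatever the number of functions.

\subsection{Converse and Error-Exponent Region}
\label{subsec:conv}

Theorem~\ref{thm:ach} gives $\sum_i\ln(1/\eps_i)\ge R\ln\rho-K\ln A$. A converse for this sum must leave out some blocks, because replication can compute up to $\lfloor N/(s+1)\rfloor$ outputs exactly. Our main theorem shows that it is enough to leave out a constant multiple of this number.

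\begin{theorem}
\label{thm:conv}
Let the norm be the $\ell_1$ norm, and let $m\ge K$. For every $\delta\in(0,1)$, there is a constant $C=C(K,\rho,\delta)$ with the following property. For every scheme, with any $N$ and $s$, there is a set $J\subseteq[K]$ such that
\[
|J|\le\frac{16N}{\delta^3(s+1)}
\qquad\text{and}\qquad
\sum_{i\notin J}\ln\frac1{\eps_i}\le\frac{1+\delta}{1-\delta}\,R\ln\bigl((1+\delta)\rho\bigr)+C.
\]
This remains true if each worker returns all $L$ values $\psi_1(\mathbf U_n),\ldots,\psi_L(\mathbf U_n)$.
\end{theorem}

\begin{corollary}
\label{cor:region}
Fix $\sigma\in(0,1)$. For every norm, each nonnegative vector with
\[
\sum_{\ell=1}^LK_\ell E_\ell\le\ln\rho
\]
is achievable. Conversely, let the norm be the $\ell_1$ norm, let $m\ge K$, and suppose that $\delta\triangleq2(\sigma\min_\ell K_\ell)^{-1/4}<1$. Then every achievable vector satisfies
\[
\sum_{\ell=1}^LK_\ell E_\ell\le\frac{1+\delta}{(1-\delta)^2}\ln\bigl((1+\delta)\rho\bigr).
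\]
The right-hand side tends to $\ln\rho$ as $\sigma\min_\ell K_\ell\to\infty$, uniformly in $L$.
\end{corollary}

\begin{proof}
For the first part, let $R\ge K$. The integers $d_i=1+\lfloor(R-K)E_{\ell(i)}/\ln\rho\rfloor$ have sum at most $R$. Increase $d_1$ until the sum is $R$, and apply Theorem~\ref{thm:ach}.

For the second part, $N/(s+1)\le1/\sigma$, so Theorem~\ref{thm:conv} gives $|J|\le16/(\sigma\delta^3)=\delta\min_\ell K_\ell$. Hence at least $(1-\delta)K_\ell$ blocks of each group lie outside $J$, and
\[
\sum_{i\notin J}\ln(1/\eps_i)\ge(1-\delta)R\sum_\ell K_\ell E_\ell-o(N).
\]
Combine this with Theorem~\ref{thm:conv}, divide by $R$, and let $N\to\infty$.
\end{proof}

Theorem~\ref{thm:conv} rests on an inequality for holomorphic functions. Let $\Omega_\rho\triangleq\{x\in\CC^K:\|x\|_1<\rho\}$, and let $e_1,\ldots,e_K$ be the standard basis. For a finite set $U\subset\Omega_\rho$, define
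\[
\lambda_i(U)\triangleq-\ln\sup\bigl\{|g(e_i)|:\ g\text{ holomorphic on }\Omega_\rho,\ |g|\le1,\ g|_U=0\bigr\}.
\]
The supremum is known as a generalized M\"obius function~\cite{jp}. The number $\lambda_i(U)$ bounds the accuracy, in nats, that samples on $U$ can provide at $e_i$.

\begin{lemma}
\label{lem:key}
Let $0<\delta<1$, let $p_1,\ldots,p_K>0$ satisfy $\sum_ip_i\le1$, and put $I\triangleq\{i:p_i\le\delta^2/8\}$. There is a constant $C_0=C_0(p,\rho,\delta)\ge0$ such that
\[
(1-\delta)\sum_{i\in I}\lambda_i(U)\le|U|\ln\bigl((1+\delta)\rho\bigr)+C_0
\]
for every finite set $U\subset\Omega_\rho$ whose points satisfy $|u_i|\le2p_i\|u\|_1$ for all $i\in[K]$.
\end{lemma}

The proof follows a matrix that measures the remaining uncertainty about the outputs. This matrix always stays within a factor of about $\rho^2$ of a diagonal matrix, and each new sample changes it by rank one. We deduce that a sample can shrink its determinant by only about $\rho^2$ on average. Comparing joint and individual uncertainties in this way is in the spirit of dependence balance bounds~\cite{hw}.

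\subsection{Recovery Thresholds for Polynomial Functions}
\label{subsec:poly}

Now restrict each $\psi_\ell\in\mathcal H_\rho$ to polynomials of degree at most $D_\ell$, with the notation of Section~\ref{subsec:graded}. For a given $s$, let $R_{\mathrm{ex}}$ be the least $R$ for which some scheme with $R+s$ workers has zero error. Let $R_{\mathrm{ap}}$ be the least $R$ for which such schemes can make $\max_i\eps_i$ arbitrarily small, in exact real arithmetic.

\begin{theorem}
\label{thm:poly}
Let $L\ge2$, let the norm be the $\ell_1$ norm, let $m\ge K$, and let $s\ge D_1K(D_1+K)$. Then
\begin{equation}
\label{eq:exact}
R_{\mathrm{ex}}=1+\max_\ell\bigl\{D_\ell(K-1)+K-K_\ell\bigr\},
\end{equation}
whereas
\begin{equation}
\label{eq:approx}
1+\max_\ell D_\ell(T_\ell-1)\le R_{\mathrm{ap}}\le1+\max_\ell\bigl\{D_\ell(T_\ell-1)+T_{\ell-1}\bigr\}.
\end{equation}
Both upper bounds hold for every norm, every $m$ and every $s$.
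\end{theorem}

The upper bound in \eqref{eq:exact} is the scheme of~\cite{kkk}, so its product masks are optimal for exact recovery in this regime. Since $T_{\ell-1}\le T_\ell-1$, the two sides of \eqref{eq:approx} differ by a factor of at most $1+1/D_L\le2$. Under exact recovery, each function pays its degree on the whole dataset. Under approximate recovery, it pays its degree only on the blocks of functions whose degree is at least its own. For example, take $L=2$, $K\ge3$, $K_1=2$, $D_1=K$ and $D_2=1$. Then $R_{\mathrm{ex}}=K^2-1$, while $R_{\mathrm{ap}}\le K+2$.

\subsection{Theoretical Comparison}
\label{subsec:comparison}

For analytic functions, Theorem~\ref{thm:ach} shows that masks need not introduce any factor growing with $L$ or $K_\ell$. It also gives exponential decay at straggler fractions where the bounds of~\cite{bacc,bscc,gcc,src} give no decay. The price is a stronger smoothness assumption and higher precision. In the setting of Corollary~\ref{cor:region}, the last assertion of Theorem~\ref{thm:conv} shows that merging $L$ evaluations into one response loses nothing in the exponents for large groups.

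Since Theorem~\ref{thm:ach} holds for all norms, the $\ell_1$ norm is asymptotically the hardest case, and no guarantee valid for all norms can improve on the simplex for large groups. The converse does not exclude better exponents for another particular norm or for a smaller class, such as entrywise functions. Its constant $C$ depends on $K$, which is why $N$ tends to infinity before the group sizes do.

\section{Summary and Future Directions}
\label{sec:summary}

For black-box analytic functions with a common radius $\rho$, we showed that the worst-case exponent region of single-round computation on large groups is $\sum_\ell K_\ell E_\ell\le\ln\rho$, and we attained it with an explicit real linear scheme. For polynomials and sufficiently many stragglers, we proved that product masks are optimal for exact recovery and can be far from optimal for approximate recovery. It remains open to find the region when the functions have different radii or the precision is limited, and to close the gap in \eqref{eq:approx}.

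\appendix

\subsection{Proof of Theorem~\ref{thm:ach}}

Assume $c\le1/(8\rho)$. In Steps 1 and 2, the implied constants depend only on $\rho$, and not on $c$. From \eqref{eq:radii}, $\gamma_i\le\tau^{R/d_i}\le\tau$. Also, $K\tau\le R\tau=c/R$. Let $\Gamma_j$ be the circle $|z-j|=\gamma_j$, oriented counterclockwise, and let $\mathcal D$ be the set of points on or outside all these circles. Every $\alpha_i$ and every $\beta_n$ is an interior point of $\mathcal D$.

\emph{Step 1: The encoder stays in $B_\rho$.}
Let $z\in\Gamma_j$. We have $|z-\alpha_k|/|z-k|=e^{O(\tau)}$ for $k\ne j$, and $|z-\alpha_j|/|z-j|\le1+\rho$. We also have $|\alpha_i-k|/|\alpha_i-\alpha_k|=e^{O(\tau)}$ for $k\ne i$. Hence $|\phi_j(z)|\le\rho_0e^{O(K\tau)}$, and $|\phi_i(z)|=O(\tau)$ for $i\ne j$. Therefore
\[
\sum_{i=1}^K|\phi_i(z)|\le\rho_0e^{O(K\tau)}\le\rho\exp\Bigl(\frac{O(c)-\frac12\ln\rho}{R}\Bigr)<\rho,
\]
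once $c$ is fixed sufficiently small in terms of $\rho$. The sum on the left is subharmonic near $\mathcal D$ and tends to $0$ at infinity. By the maximum principle, the bound holds throughout $\mathcal D$. Thus $\mathbf u(z)\in B_\rho$ on $\mathcal D$. It follows that $h$ is holomorphic near $\mathcal D$, satisfies $|h|\le\rho$ on $\mathcal D$, and vanishes at infinity.

\emph{Step 2: The interpolation error.}
We use the classical Hermite--Walsh contour argument~\cite{walsh}. Put $\omega(z)\triangleq\prod_{n\in\mathcal S}(z-\beta_n)$. By \eqref{eq:decoder}, $rq$ is a polynomial of degree less than $R$, and $r=h$ at the zeros of $\omega$. Hence $F\triangleq(h-r)q/\omega$ is holomorphic near $\mathcal D$ and vanishes at infinity. Apply Cauchy's formula to $F$ on $\mathcal D$. The term $rq/\omega$ is holomorphic inside each circle and contributes nothing, so
\begin{equation}
\label{eq:hermite}
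\bigl(h(\alpha_i)-r(\alpha_i)\bigr)\frac{q(\alpha_i)}{\omega(\alpha_i)}
=\sum_{j=1}^K\frac1{2\pi\sqrt{-1}}\oint_{\Gamma_j}\frac{q(\zeta)}{\omega(\zeta)}\,\frac{h(\zeta)}{\alpha_i-\zeta}\,d\zeta.
\end{equation}
For $|z-j|\le\rho\tau$, we have $|\omega(z)|=j^Re^{O(R\tau)}$ and $|q(z)|=e^{O(R\tau)}|z-j|^{d_j}\prod_{k\ne j}|j-k|^{d_k}$. The choice of radii in \eqref{eq:radii} then gives
\[
\Bigl|\frac{q(z)}{\omega(z)}\Bigr|=e^{O(1)}\Bigl(\frac\tau K\Bigr)^R\Bigl(\frac{|z-j|}{\gamma_j}\Bigr)^{d_j}.
\]
Up to constant factors, $|q/\omega|$ thus equals $(\tau/K)^R$ on every circle and $(\tau/K)^R\rho_0^{d_i}$ at $\alpha_i$. Substituting into \eqref{eq:hermite} yields
\[
|h(\alpha_i)-r(\alpha_i)|\le O(\rho_0^{-d_i})\sum_{j=1}^K\frac{\gamma_j}{\operatorname{dist}(\alpha_i,\Gamma_j)}
\le O(\rho_0^{-d_i})\Bigl(\frac1{\rho_0-1}+2K\tau\Bigr).
\]
Since $\rho_0\ge\sqrt\rho$ and $\rho_0^{-d_i}\le\sqrt\rho\,\rho^{-d_i}$, this is $O(\rho^{-d_i})$.

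\emph{Step 3: Perturbed responses.}
Evaluate \eqref{eq:decoder} at $z=\alpha_i$. We have $|q(\beta_n)|\le K^R$ and $|q(\alpha_i)|\ge e^{-O(1)}(\tau/K)^R$. Each of the $R-1$ remaining factors has modulus at most $(K+1)N/\tau$. Since $2\le K\le R\le N$ and $1/\tau\le N^2/c$, the moduli of the coefficients of the $y_n$ sum to at most $N^{AR}$ for a suitable $A=A(\rho)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key}}

We may assume $I\ne\emptyset$. For Hermitian matrices, $\preceq$ denotes the positive semidefinite order.

\emph{Step 1: Weighted norms.}
Put $\varrho\triangleq\rho\sqrt{1+\delta}$. Let $\mathcal B$ be the Hilbert space of holomorphic functions on $\Omega_\varrho$ with $\|f\|_{\mathcal B}^2\triangleq\int_{\Omega_\varrho}|f|^2\,dV<\infty$, where $dV$ is Lebesgue measure. By the mean value inequality, there is $C_1=C_1(K,\rho,\delta)$ such that
\begin{equation}
\label{eq:sup}
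\sup_{\Omega_\rho}|f|\le C_1\|f\|_{\mathcal B}.
\end{equation}
For each $i\in[K]$, define an equivalent Hilbert norm by
\[
\|f\|_{(i)}^2\triangleq\int_{\Omega_\varrho}\Bigl(\frac{|x_i|}{\varrho}+\delta p_i\Bigr)|f(x)|^2\,dV.
\]
These norms satisfy
\begin{align}
\|f\|_{(i)}^2&\ge\delta p_i\|f\|_{\mathcal B}^2,\label{eq:n1}\\
\sum_{i=1}^K\|f\|_{(i)}^2&\le(1+\delta)\|f\|_{\mathcal B}^2,\label{eq:n2}\\
\Bigl\|\sum_{i=1}^Kx_if_i\Bigr\|_{\mathcal B}^2&\le\varrho^2\sum_{i=1}^K\|f_i\|_{(i)}^2.\label{eq:n3}
\end{align}
The first two follow from the definition. The third follows by integrating $|\sum_ix_if_i|^2\le\|x\|_1\sum_i|x_i||f_i|^2$.

\emph{Step 2: Two uncertainty matrices.}
List the points of $U$ in any order. For $0\le k\le|U|$, let $\mathcal Z_k\subseteq\mathcal B$ be the closed subspace of functions vanishing at the first $k$ points, and let $\mathsf P_k$ be the orthogonal projection onto it. Let $\mathsf E:\mathcal B\to\CC^I$ be the map $f\mapsto(f(e_i))_{i\in I}$. Define
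\[
\Sigma_k\triangleq\mathsf E\mathsf P_k\mathsf E^*,\qquad
\Delta_{k,i}\triangleq\max\bigl\{|f(e_i)|^2:f\in\mathcal Z_k,\ \|f\|_{(i)}\le1\bigr\},\qquad
\Delta_k\triangleq\operatorname{diag}(\Delta_{k,i})_{i\in I}.
\]
For $i\in I$, we have $2p_i<1$, so $e_i\notin U$. By polynomial interpolation, $\mathsf E$ maps $\mathcal Z_k$ onto $\CC^I$. Hence $\Sigma_k$ and $\Delta_k$ are positive definite, and the formula for the minimum-norm solution gives
\begin{equation}
\label{eq:minnorm}
v^*\Sigma_k^{-1}v=\min\bigl\{\|f\|_{\mathcal B}^2:f\in\mathcal Z_k,\ \mathsf Ef=v\bigr\}.
\end{equation}
If $f\in\mathcal Z_k$ and $\mathsf Ef=v$, then \eqref{eq:n2} gives $v^*\Delta_k^{-1}v\le\sum_{i\in I}\|f\|_{(i)}^2\le(1+\delta)\|f\|_{\mathcal B}^2$. Thus $\Delta_k^{-1}\preceq(1+\delta)\Sigma_k^{-1}$, that is,
\begin{equation}
\label{eq:upper}
\Sigma_k\preceq(1+\delta)\Delta_k.
\end{equation}

\emph{Step 3: A reverse inequality after one more sample.}
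We claim that, for $k<|U|$,
\begin{equation}
\label{eq:lower}
\Delta_k\preceq\varrho^2\Bigl(\frac{\det\Delta_k}{\det\Delta_{k+1}}\Bigr)^{\delta}\Sigma_{k+1}.
\end{equation}
Let $u$ be the $(k+1)$-st point, and put $t_i\triangleq\ln(\Delta_{k,i}/\Delta_{k+1,i})\ge0$ for $i\in I$. Let $\mathcal V_i$ be the space $\mathcal Z_k$ with the norm $\|\cdot\|_{(i)}$, and let $\mathcal V$ be the orthogonal direct sum of $\mathcal V_1,\ldots,\mathcal V_K$. For $F=(f_1,\ldots,f_K)\in\mathcal V$, define
\[
\Lambda(F)\triangleq\sum_{i=1}^Ku_if_i(u),\qquad
\chi_i(F)\triangleq\frac{f_i(e_i)}{\sqrt{\Delta_{k,i}}}\quad(i\in I).
\]
The functionals $\chi_i$ are orthonormal. We first show that the Gram matrix of their restrictions to $\ker\Lambda$ has smallest eigenvalue at least
\[
\kappa\triangleq\exp\Bigl(-\delta\sum_{i\in I}t_i\Bigr)=\Bigl(\frac{\det\Delta_{k+1}}{\det\Delta_k}\Bigr)^\delta.
\]
If $u=0$, then $\Lambda=0$ and this matrix is the identity. So let $u\ne0$.

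Let $\nu_i$ be the norm of evaluation at $u$ on $\mathcal V_i$, and let $\nu$ be its norm on $(\mathcal Z_k,\|\cdot\|_{\mathcal B})$. These numbers are positive, because $u$ differs from the first $k$ points. We have $\|\Lambda\|^2=\sum_i|u_i|^2\nu_i^2$, so the numbers $a_i\triangleq|u_i|^2\nu_i^2/\|\Lambda\|^2$, $i\in[K]$, sum to $1$.

By \eqref{eq:n1}, $\nu_i^2\le\nu^2/(\delta p_i)$. Next, choose $f\in\mathcal Z_k$ with $\|f\|_{\mathcal B}=1$ and $f(u)=\nu$, and choose $\zeta_i$ of modulus one with $\zeta_iu_i=|u_i|$. Applying $\Lambda$ to $(\zeta_1f,\ldots,\zeta_Kf)$ and using \eqref{eq:n2} gives $\|\Lambda\|^2\ge\|u\|_1^2\nu^2/(1+\delta)$. Together with $|u_i|\le2p_i\|u\|_1$, these bounds give
\begin{equation}
\label{eq:ai}
a_i\le\frac{4(1+\delta)p_i}{\delta}\le\delta,\qquad i\in I.
\end{equation}

The kernel of evaluation at $u$ in $\mathcal V_i$ is $\mathcal Z_{k+1}$, and restricting to this kernel multiplies the squared norm of evaluation at $e_i$ by $e^{-t_i}$. Hence the squared cosine of the angle between these two evaluations is $1-e^{-t_i}$. The numbers $\theta_i\triangleq\langle\chi_i,\Lambda\rangle/\|\Lambda\|$ therefore satisfy $|\theta_i|^2=a_i(1-e^{-t_i})$. The Gram matrix of the restrictions of the $\chi_i$ to $\ker\Lambda$ is $\mathrm{Id}-\theta\theta^*$. Its smallest eigenvalue is
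\[
1-\sum_{i\in I}|\theta_i|^2=\sum_{i\notin I}a_i+\sum_{i\in I}a_ie^{-t_i}
\ge\exp\Bigl(-\sum_{i\in I}a_it_i\Bigr)\ge\kappa,
\]
by Jensen's inequality and \eqref{eq:ai}.

Consequently, for every $v\in\CC^I$, there is $F\in\ker\Lambda$ with $f_i(e_i)=v_i$ for $i\in I$ and $\|F\|^2\le\kappa^{-1}v^*\Delta_k^{-1}v$. Put $g(x)\triangleq\sum_{i=1}^Kx_if_i(x)$. This function lies in $\mathcal Z_k$ and has $g(u)=\Lambda(F)=0$, so it lies in $\mathcal Z_{k+1}$. Moreover, $g(e_i)=f_i(e_i)$, so $\mathsf Eg=v$. By \eqref{eq:minnorm} and \eqref{eq:n3},
\[
v^*\Sigma_{k+1}^{-1}v\le\|g\|_{\mathcal B}^2\le\varrho^2\kappa^{-1}v^*\Delta_k^{-1}v.
\]
Taking inverses proves \eqref{eq:lower}.

\emph{Step 4: Determinants.}
The difference $\Sigma_k-\Sigma_{k+1}$ is positive semidefinite of rank at most one. Thus all eigenvalues of $\Sigma_{k+1}^{-1/2}\Sigma_k\Sigma_{k+1}^{-1/2}$ equal $1$, except possibly the largest, and the determinant of this matrix equals its largest eigenvalue. By \eqref{eq:upper} and \eqref{eq:lower},
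\[
\frac{\det\Sigma_k}{\det\Sigma_{k+1}}\le\bigl((1+\delta)\rho\bigr)^2\Bigl(\frac{\det\Delta_k}{\det\Delta_{k+1}}\Bigr)^\delta.
\]
Multiply these inequalities over $0\le k<|U|$, and use $\det\Sigma_{|U|}\le2^K\det\Delta_{|U|}$, which follows from \eqref{eq:upper}. We obtain
\begin{equation}
\label{eq:telescope}
(1-\delta)\sum_{i\in I}\ln\frac1{\Delta_{|U|,i}}\le2|U|\ln\bigl((1+\delta)\rho\bigr)+\ln\frac{2^K(\det\Delta_0)^\delta}{\det\Sigma_0}.
\end{equation}
The last term does not depend on $U$. Finally, a function attaining $\Delta_{|U|,i}$ vanishes on $U$. By \eqref{eq:sup} and \eqref{eq:n1}, it is bounded by $C_1/\sqrt{\delta p_i}$ on $\Omega_\rho$. Hence
\[
\lambda_i(U)\le\frac12\ln\frac1{\Delta_{|U|,i}}+\ln\frac{C_1}{\sqrt{\delta p_i}}.
\]
Summing over $i\in I$ and using \eqref{eq:telescope} proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}

Take $\X_1,\ldots,\X_K$ to be the first $K$ standard basis vectors of $\RR^m$. Let $\Pi:\CC^m\to\CC^K$ keep the first $K$ coordinates. Then $\Pi(B_\rho)\subseteq\Omega_\rho$ and $\Pi\X_i=e_i$. Put $u^{(n)}\triangleq\Pi\mathbf U_n$.

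\emph{Step 1: From errors to $\lambda_i$.}
For every set $\mathcal W$ of at least $R$ workers,
\begin{equation}
\label{eq:twopoint}
\ln(1/\eps_i)\le\lambda_i\bigl(\{u^{(n)}:n\in\mathcal W\}\bigr).
\end{equation}
This is the standard two-point argument of optimal recovery~\cite{mr}. Let $g$ be admissible in the definition of the right-hand side. After multiplying by a constant of modulus one, assume $g(e_i)\ge0$. The function $\tilde g(x)\triangleq\frac12\bigl(g(x)+\overline{g(\bar x)}\bigr)$ has the same value at $e_i$ and vanishes at the real points $u^{(n)}$, $n\in\mathcal W$. Also, $\tilde g\circ\Pi\in\mathcal H_\rho$. Take $\psi_{\ell(i)}=\pm\tilde g\circ\Pi$, and let the other functions be zero. For both signs, all $L$ evaluations at all workers in $\mathcal W$ are zero. If $\mathcal S\subseteq\mathcal W$, the master gives the same estimate in both cases, so $\eps_i\ge g(e_i)$. This proves \eqref{eq:twopoint}.

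Multiplying admissible functions also shows that
\begin{equation}
\label{eq:subadd}
\lambda_i(U\cup U')\le\lambda_i(U)+\lambda_i(U').
\end{equation}

\emph{Step 2: Types and exceptional blocks.}
Define the \emph{type} $p^{(n)}$ of worker $n$ by
\[
p^{(n)}_i\triangleq\frac1{2K}\Bigl(1+\Bigl\lfloor\frac{K|u^{(n)}_i|}{\|u^{(n)}\|_1}\Bigr\rfloor\Bigr),
\]
where the ratio is read as $0$ if $u^{(n)}=0$. The entries are positive, their sum is at most $1$, and $|u^{(n)}_i|\le2p^{(n)}_i\|u^{(n)}\|_1$. All types lie in a finite set depending only on $K$. Call block $i$ \emph{heavy} for worker $n$ if $p^{(n)}_i>\delta^2/8$. Each worker has at most $8/\delta^2$ heavy blocks.

Put $s'\triangleq\min\{s,\lfloor\delta R\rfloor\}$, and consider only the first $N'\triangleq R+s'$ workers. Let $J$ be the set of blocks that are heavy for more than $s'$ of them. Double counting gives $|J|\le8N'/(\delta^2(s'+1))$. If $s'=s$, then $N'/(s'+1)=N/(s+1)$. Otherwise $s'+1>\delta R$, so $N'/(s'+1)\le2/\delta$. Since $N\ge s+1$, both cases give $|J|\le16N/(\delta^3(s+1))$.

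\emph{Step 3: Summation.}
Let $U_p$ be the set of points $u^{(n)}$ of the workers $n\le N'$ of type $p$, and let $I_p\triangleq\{i:p_i\le\delta^2/8\}$. If $i\notin J$, then $i$ is not heavy for at least $R$ of the first $N'$ workers. Applying \eqref{eq:twopoint} to those workers, and then \eqref{eq:subadd}, gives
\[
\ln(1/\eps_i)\le\sum_{p:\,i\in I_p}\lambda_i(U_p).
\]
Now sum over $i\notin J$. Since $\lambda_i\ge0$, Lemma~\ref{lem:key} yields
\[
\sum_{i\notin J}\ln\frac1{\eps_i}\le\sum_p\sum_{i\in I_p}\lambda_i(U_p)
\le\frac{N'\ln((1+\delta)\rho)+\sum_pC_0(p,\rho,\delta)}{1-\delta}.
\]
As $N'\le(1+\delta)R$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:poly}}

\emph{Upper bound in \eqref{eq:exact}.}
With the Lagrange encoder and the product masks of~\cite{kkk}, the joint function \eqref{eq:joint} is a polynomial of degree at most $\max_\ell\{D_\ell(K-1)+K-K_\ell\}$. Interpolation recovers it, and $\psi_{\ell(i)}(\X_i)=h(\alpha_i)/M_{\ell(i)}(\alpha_i)$. Choosing distinct points $\beta_n$ close to $\alpha_1$ keeps the shares in $B_\rho$.

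\emph{Upper bound in \eqref{eq:approx}.}
Use the graded construction, with $R$ equal to the right-hand side of \eqref{eq:approx}. Here the implied constants are independent of $\eta$, the data, the functions and $\mathcal S$. The weights $w_\ell$ decrease, the scales $\mu_\ell$ increase, and $\mu_\ell w_{\ell+1}=\eta$.

The polynomial $x\mapsto\psi_\ell(\sum_ix_i\X_i)$ has degree at most $D_\ell$ and is bounded by $1$ on $\Omega_\rho$, so its coefficients are $O(1)$. Hence $Q_\ell^{D_\ell}\psi_\ell(\mathbf u_\ell)$ is a polynomial in $z$ of degree at most $D_\ell(T_\ell-1)$ with coefficients $O(1)$. Therefore $H_\ell\triangleq M_\ell\,\psi_\ell(\mathbf u_\ell)$ is a polynomial of degree less than $R$ with coefficients $O(\mu_\ell)$, and it vanishes at $\alpha_j$ for $j\le T_{\ell-1}$.

The convex weights of $\mathbf u_\ell(\beta_n)$ are proportional to $w_{\ell(i)}/(n+i)$ for $i\le T_\ell$, and $w_1=1$. For $\ell<L$, they therefore differ from those of $\mathbf u_L(\beta_n)$ by $O(w_{\ell+1})$. Since $M_\ell(\beta_n)=O(\mu_\ell)$, we get $y_n=\sum_\ell H_\ell(\beta_n)+O(\eta)$. The nodes do not depend on $\eta$, so
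\[
r(\alpha_i)=\sum_{k=1}^LH_k(\alpha_i)+O(\eta).
\]
Let $i\in G_\ell$. The terms with $k>\ell$ vanish. Those with $k<\ell$, if any, are $O(\mu_{\ell-1})=O(\eta/w_\ell)$. Finally, $|Q_\ell(\alpha_i)|\ge w_\ell$ and $\mathbf u_\ell(\alpha_i)=\X_i$, so $H_\ell(\alpha_i)=M_\ell(\alpha_i)\psi_\ell(\X_i)$ with $|M_\ell(\alpha_i)|\ge1/w_\ell\ge1$. Dividing by $M_\ell(\alpha_i)$ gives $\eps_i=O(\eta)$, which can be made arbitrarily small.

For the lower bounds, we use the data, the map $\Pi$ and the points $u^{(n)}$ from the proof of Theorem~\ref{thm:conv}. We take $\psi_\ell=f_\ell\circ\Pi$, where $f_\ell$ is a real polynomial of degree at most $D_\ell$. Both arguments use products of affine functions, as do the converse for LCC~\cite{lcc} and the product Singleton bound~\cite{rand}.

\emph{Lower bound in \eqref{eq:approx}.}
Suppose $R\le D_\ell(T-1)$, where $T\triangleq T_\ell$. Since $N\ge D_1K^2$, we can form $D_\ell T$ disjoint sets of $T-1$ workers. For each set, choose $v\in\RR^T$ with $\|v\|_\infty=1$ such that $\sum_{j\le T}v_ju^{(n)}_j=0$ for all its workers. Some index $i\le T$ has $|v_i|=1$ for at least $D_\ell$ of the sets. Let $g$ be the product of $D_\ell$ corresponding forms $\rho^{-1}\sum_{j\le T}v_jx_j$. Then $g$ has degree $D_\ell\le D_{\ell(i)}$, is bounded by $1$ on $\Omega_\rho$, and vanishes at the points of at least $R$ workers. Taking $f_{\ell(i)}=\pm g$ and the other functions zero gives $\eps_i\ge|g(e_i)|=\rho^{-D_\ell}$ for every scheme.

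\emph{Lower bound in \eqref{eq:exact}.}
Consider a scheme with zero error. We may assume $R\le(D_1+1)K$, since otherwise the bound already holds. Then $s\ge D_1R$, so $N\ge(D_1+1)R$.

The responses $y_n$ and the $K$ outputs $f_{\ell(i)}(e_i)$ are linear functionals of $(f_1,\ldots,f_L)$, and the outputs are linearly independent. For every set $\mathcal S$ of $R$ workers, the outputs lie in $W_{\mathcal S}\triangleq\operatorname{span}\{y_n:n\in\mathcal S\}$. Otherwise some tuple would have zero responses and a nonzero output, and a small multiple of it could not be distinguished from the zero tuple.

Fix $\ell$. This spanning property has two consequences. First, fewer than $R$ workers have $M_{\ell,n}=0$. Second, an affine subspace of $\RR^K$ of dimension at most $K-2$ contains the points of fewer than $R$ workers. Indeed, such a subspace misses some $e_i$, so some affine function vanishes on it but not at $e_i$.

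Discard the workers with $M_{\ell,n}=0$, and repeat the following step $D_\ell$ times. Select $K-1$ remaining workers with affinely independent points, and then remove every worker whose point lies in their affine hull. Each removal affects fewer than $R$ workers. Thus at least $R$ workers remain before each step, which makes the selection possible, and at least one remains at the end. Select one such worker last.

We have selected $\Theta\triangleq D_\ell(K-1)+1$ workers in order. For each of them, the earlier selected points are covered by at most $D_\ell$ affine subspaces that miss its own point. Hence some polynomial of degree at most $D_\ell$ vanishes at all earlier points but not at its own. The $\Theta$ responses are therefore linearly independent, even when restricted to tuples in which only $f_\ell$ is nonzero.

Choose $\mathcal S$ to contain $\min\{R,\Theta\}$ selected workers. On $W_{\mathcal S}$, this restriction map has rank at least $\min\{R,\Theta\}$, and its kernel contains the $K-K_\ell$ outputs of the other groups. Therefore
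\[
R\ge\dim W_{\mathcal S}\ge\min\{R,\Theta\}+K-K_\ell.
\]
Since $K-K_\ell\ge1$, the minimum must equal $\Theta$. Thus $R\ge D_\ell(K-1)+1+K-K_\ell$ for every $\ell$. \hfill$\square$

\end{document}
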